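# The Sample Complexity of Compressed Bellman Error Features on Tile-Coded Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many transitions are needed to generate a Bellman error basis function by least squares on a $d$-dimensional Gaussian projection of tile-coded features. Milani Fard et al. (2012) obtain $\tilde O(d^3)$ for well-distributed features and expect $\tilde O(d^2)$. We determine the worst case over all state distributions, under their hypothesis that the observed features have rank above $d$. For independent transitions, and up to logarithmic factors, the answer is $d^{3/2}$ with one tiling, $d^2$ with two, and exponential in $d$ with three or more. The lower bounds hold for ordinary shifted grids in the plane and survive any number of further iterations. We also determine how the answer improves with the rank. At rank $2d$, $\tilde O(d)$ transitions from one fast-mixing trajectory suffice for any fixed number of tilings.

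## 1 Introduction

Bellman Error Basis Functions (BEBFs) improve a value estimate by adding a feature that approximates its Bellman error [1]. Milani Fard, Grinberg, Farahmand, Pineau and Precup [2] made this practical for very large sparse representations, with tile coding as their main application. They project the features onto $d$ random directions and fit the temporal differences by ordinary least squares (OLS).

Their Theorem 2 assumes that the observed features have rank larger than $d$, and its bound involves the inverse covariance of the projected features. Supposing also that the features are well distributed, they arrive at a sample size of $\tilde O(d^3)$. A footnote predicts an improvement to $\tilde O(d^2)$. However, a policy usually visits a few tiles often and most tiles rarely, so it matters what remains true for an arbitrary state distribution.

In this work we answer that question with matching lower and upper bounds. With $n$ independent transitions and a fixed number $k$ of tilings, the worst-case squared estimation error is $\Lambda/n$ up to logarithmic factors, where $\Lambda$ is as follows.

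| Tilings | rank $>d$ | rank $\ge d+g$, for $1\le g\le d$ | rank $\ge 2d$ |
|---|---|---|---|
| $k=1$ | $d^{3/2}$ | $\min(d^{3/2},\,d^2/g)$ | $d$ |
| $k=2$ | $d^{2}$ | $\min(d^{2},\,d^3/g^2)$ | $d$ |
| $k\ge3$ | $e^{\Theta(d)}$ | $d\,e^{\Theta(d/g)}$ | $d$ |

As a distribution-free statement, the predicted $d^2$ is thus loose for one tiling, exact for two, and false for three, where no polynomial suffices. A constant-factor margin in the rank restores the parametric rate $d/n$, with no truncation, regularization or eigenvalue condition. The last row and the last column also hold for a single fast-mixing trajectory.

## 2 Notations and Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudo-inverse, and $\|v\|_A^2=v^TAv$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n>d\ge2$.

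For nonnegative random variables, $A\lesssim B$ *on an event* $\mathcal F$ means that for each $\xi\in(0,1)$ there is a constant $C_\xi$, depending only on $\xi$, with $\Pr(\mathcal F\text{ and }A>C_\xi B)\le\xi$. This relation is transitive and respects sums and products. By Markov's inequality, $A$ is $\lesssim$ any of its conditional expectations.

### 2.1 Markov Reward Processes and Tile Coding

A fixed policy induces a transition kernel $T$ with stationary distribution $\rho$, rewards $R_t$, and a value function $V^\pi$ with discount $\gamma\in[0,1)$. The mixing time is the least integer $\tau\ge1$ with $\sup_s\|T^{j\tau}(\cdot|s)-\rho\|_{TV}\le2^{-j}$ for all $j$.

We observe transitions $(s_t,R_t,s'_t)_{t\le n}$ with $s_t\sim\rho$. They either form a *trajectory*, so that $s'_t=s_{t+1}$, or are *independent*, in which case we set $\tau=1$. For a fixed estimate $V$, the temporal difference (TD) errors are $\delta_t=R_t+\gamma V(s'_t)-V(s_t)$. Their conditional mean given $s_t$ is the Bellman error $e_V(s_t)$.

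A *tile code* consists of $k$ partitions of the state space, with $D$ tiles in total. The feature vector $x(s)\in\mathbb R^D$ equals $k^{-1/2}$ on the $k$ tiles containing $s$ and is zero elsewhere. The usual example is the *grid code* on $\mathbb Z^2$, made of $k$ diagonally shifted square grids. Its tiles are indexed by pairs $(a,b)$ with $a\equiv b\pmod k$. Tile $(a,b)$ contains the point $(y_1,y_2)$ when $0\le a-y_1<k$ and $0\le b-y_2<k$.

Let $X$ be the matrix with rows $x_t=x(s_t)$, let $r$ be its rank, and let $\Sigma=\mathbb E_\rho\,xx^T$.

### 2.2 Compressed Bellman Error Features

Algorithm 1 of [2] starts from $V_0=0$ and follows a schedule $d_1,\dots,d_m$. At step $i$ it draws a fresh Gaussian matrix $\Phi_i\in\mathbb R^{D\times d_i}$, computes the vector $\delta$ of TD errors of $V_{i-1}$, and sets
$$\theta_i=(X\Phi_i)^\dagger\delta,\qquad V_i(s)=V_{i-1}(s)+x(s)^T\Phi_i\theta_i .$$
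Rescaling $\Phi_i$ does not change $V_i$, so we take its entries to be $\mathcal N(0,1)$.

As in Theorem 2 of [2], our upper bounds concern one step from a fixed $V$, with $|\delta_t|\le\delta_{\max}$ and $e_V(s)=x(s)^Tw$. For a projection $\Phi$ of size $d$, the squared error of the generated feature is
$$\mathcal E=\big\|\Phi(X\Phi)^\dagger\delta-w\big\|_\Sigma^2 .$$
By Lemma 4 of [2], adding this feature reduces the value error in $L^2(\rho)$ unless that error is already at most $(1+\gamma)(1-\gamma)^{-2}\sqrt{\mathcal E}$.

Sparsity alone cannot bound $\mathcal E$. Suppose $2d$ frequent states have features $\epsilon e_1,\dots,\epsilon e_{2d}$, and a state of probability $1/n$ has feature $e_0$. When the sample misses the latter, the prediction there scales as $1/\epsilon$. The question is therefore meaningful only for a class of features such as tile codes.

### 2.3 Least Squares with Random Projections

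Maillard and Munos [3] bound the risk of compressed least squares after truncating its predictions, which gives up the linear form that the algorithm above maintains. Kabán [4] treats a fixed design, and we use her bound on the in-sample bias. Random-design bounds for untruncated OLS require leverage or small-ball conditions [5, 6], whose constants deteriorate when some tiles are rare.

Bach [7] computes the asymptotic double descent curve of compressed OLS for linear images of vectors with independent coordinates, where the peak lies at $d=n$. Our table gives the worst-case shape of a corresponding peak at $d=r$, which can occur for $n\gg d$. Vaškevičius and Zhivotovskiy [8] prove a $d^{3/2}/n$ lower bound for norm-constrained least squares without projection. Their example relies on a correlation between noise and leverage, whereas our noise is independent of the state.

Exponentially ill-conditioned binary matrices are classical [9]. Our example realizes one inside the grid code and shows when projection fails to repair it. We know of no earlier distribution-free bound for untruncated compressed OLS on tile codes.

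## 3 Limits of Compressed Linear BEBFs

The following theorem shows that the algorithm can have a large error even when the Bellman error is initially zero and the chain mixes in one step.

**Theorem 1.** *Let $k\ge1$, $1\le g\le d$ and $n\ge Cd\log d$. Put $h=\max(g,\lceil\sqrt d\,\rceil)$ and*
$$\Lambda=\begin{cases}d\,(d/h)^k,&k\le2,\\ d\,2^{d/(100g)},&k\ge3.\end{cases}$$
*There is a Markov reward process on $O(d^2)$ points of the plane, with the grid code, i.i.d. states, rewards $\pm1$ and $V^\pi=0$, that has the following property. For every $\gamma$, every $m\ge1$ and every schedule with $d_1=d$, with probability at least $c$,*
$$r\ge d+g\qquad\text{and}\qquad\|V_m-V^\pi\|_{L^2(\rho)}^2\ge\frac{c\,\Lambda}{n\log d}.$$

For $m=1$ this is a lower bound on $\mathcal E$ with $w=0$ and $\delta_{\max}=1$, in either sampling model. To obtain nonnegative rewards, add $1$ to each reward and $1/(1-\gamma)$ to the initial estimate. No TD error changes.

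Unused tiles can be added freely. With $k\ge3$, $g=1$ and the recommended size $d\asymp k\log D$, the method can therefore need $D^{\Omega(k)}$ samples rather than polylogarithmically many. This does not contradict Theorem 2 of [2]. It shows how large the spectral quantities in that theorem can be.

### Finite Sample Analysis

We next show that Theorem 1 is essentially tight. The first bound holds for any number of tilings.

**Theorem 2.** *Consider any tile code, either sampling model, and an integer $g\ge1$. Let $\Gamma=1+d(d+g)g^{-2}k^{2+2d/g}$. On the event $r\ge d+g$,*
$$\mathcal E\lesssim\frac{\|w\|^2}{d}+\frac{\tau d\log^3n}{n}\Big(\|w\|^2+\delta_{\max}^2\,\Gamma\log(n\Gamma)\Big).$$

The bound involves neither $D$ nor the spectrum of $\Sigma$. For $g\le d$ we have $\Gamma\le(2k)^{4d/g}$, which gives the last row of the table. At $g=d$ we have $\Gamma=1+2k^4$, which gives the last column. For $g\ge k^4d$ we have $\Gamma\le3$, so the dependence on $k$ disappears.

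The second bound gives the exact exponents for one and two tilings.

**Theorem 3.** *Consider a tile code with $k\le2$ and $n\ge8d$ independent transitions. Let $1\le g\le d$ and $h=\max(g,\lceil\sqrt d\,\rceil)$. On the event $r\ge d+g$,*
$$\mathcal E\lesssim\frac{\|w\|^2}{d}+\frac{d\log^3n}{n}\Big(\|w\|^2+\delta_{\max}^2\,(d/h)^k\Big).$$

The proofs are in the appendix, and proceed as follows. The fit to the noiseless Bellman error has coefficients of norm $\lesssim\|w\|$ for every design. The fit to the noise is governed by the small singular values of $X$, but a projection to $d$ dimensions lets us discard about half of $r-d$ of them. Integrality, or a forest structure when $k=2$, bounds those that remain.

This argument alone would give $d^2$ and $d^3$ in the first column of the table. The improvement to $d^{3/2}$ and $d^2$ comes from a general fact about random spans: if much of the distribution lies outside the observed span, the dimension of that span cannot concentrate.

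**Lemma 4.** *Let $x_1,\dots,x_n$, with $n\ge16$, be i.i.d. vectors of norm at most one. Let $r$ be the dimension of their span, and let $u$ be the conditional mean squared distance from a fresh vector to that span. For every $j\le n/4$ and $\epsilon>0$,*
$$\Pr(r=j,\ u\ge\epsilon)\le C\sqrt{\frac{\log n}{n\epsilon}} .$$

## 4 A Hard Domain

The exponential lower bound comes from a periodic set of points in a strip. Consider the grid code with $k\ge3$. For a vector $v$ of tile weights, define
$$\alpha_i=v(ki,0),\qquad\beta_i=v(ki+1,1),\qquad\zeta_i=\sum_{j=2}^{k-1}v(ki+j,j).$$
Define $\alpha'_i,\beta'_i,\zeta'_i$ in the same way, with $k$ added to each second coordinate. The predictions of $v$ at seven points are as follows.

| | point $s$ | $\sqrt k\,x(s)^Tv$ |
|---|---|---|
| 1 | $(ki,0)$ | $\alpha_i+\beta_i+\zeta_i$ |
| 2 | $(ki+1,0)$ | $\alpha_{i+1}+\beta_i+\zeta_i$ |
| 3 | $(ki+2,1)$ | $\alpha'_{i+1}+\beta_{i+1}+\zeta_i$ |
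| 4 | $(ki,2)$ | $\alpha'_i+\beta'_i+\zeta_i$ |
| 5 | $(ki+1,k)$ | $\alpha'_{i+1}+\beta'_i+\zeta'_i$ |
| 6 | $(ki+2,k)$ | $\alpha'_{i+1}+\beta'_{i+1}+\zeta'_i$ |
| 7 | $(ki,1)$ | $Q_i:=\alpha'_i+\beta_i+\zeta_i$ |

The *doubling strip* of length $\ell$ consists of points 1 to 6 for $i=0,\dots,\ell$, together with point 7 for $i=\ell$. A prediction that vanishes at points 1 to 6 must double at point 7 with each period to the left.

**Lemma 5.** *The feature matrix of the $6\ell+7$ points of the doubling strip has a nonzero singular value at most $2^{-\ell}$.*

The domain of Theorem 1 contains more strips than the projection can discard, so the fitted coefficients are exponentially large. The projection then passes them on to rare states that the sample never visits.

## 5 Discussion

Compression protects least squares on a tile code against every state distribution, provided it removes a constant fraction of the observed rank. A smaller margin costs a polynomial factor with one or two tilings and an exponential factor with three. The projection size should therefore be compared with the rank of the data, and not only with $n$ and $\log D$.

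Some points remain open. We have not optimized the logarithmic factors, the dependence on $\xi$, or the base of the exponential as a function of $k$. Theorem 3 applies to a trajectory thinned to one transition in every $O(\tau\log(n/\xi))$, since that sample is within total variation $\xi$ of an independent one. We have not proved it for unthinned trajectories. Finally, the lower bounds concern the unregularized algorithm of [2], and the upper bounds concern a single step of it.

# Appendix

## A Concentration Bounds

We use the following known results.

**(F1)** If $A\succeq0$ and $v$ is standard Gaussian, then $\operatorname{tr}A\lesssim v^TAv$. This follows from $\mathbb Ee^{-s\,v^TAv}\le(1+2s\operatorname{tr}A)^{-1/2}$ for $s>0$.

**(F2)** If $G$ is a standard Gaussian $(d+p)\times d$ matrix with $p\ge1$, then $\|G^\dagger\|_F^2\lesssim d/p$ and $\|G^\dagger\|^2\lesssim(d+p)/p^2$. The first bound follows from (F1), because $\|v\|^2/v^T(G^TG)^{-1}v\sim\chi^2_{p+1}$. It implies the second for $p=1$. For $p\ge2$, use $\mathbb E\|G^\dagger\|\le e\sqrt{d+p}/p$ [10, Proposition 10.2].

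**(F3)** [10, Theorem 10.6] Let $K\succ0$ have eigenvalues $\kappa_1\ge\dots\ge\kappa_r$. Let $G$ be a standard Gaussian $r\times(a+b)$ matrix with $a,b\ge2$ and $a+b\le r$, and let $\Pi$ project onto the range of $K^{1/2}G$. Then
$$\mathbb E\|(I-\Pi)K^{1/2}\|\le\Big(1+\sqrt{\tfrac a{b-1}}\Big)\kappa_{a+1}^{1/2}+\tfrac{e\sqrt{a+b}}{b}\Big(\sum_{j>a}\kappa_j\Big)^{1/2}.$$

**(F4)** [11, Theorem 7.7.1] Let $Y_t\preceq I$ be independent centered symmetric matrices with $\sum_t\mathbb EY_t^2\preceq U$. For $s\ge\|U\|^{1/2}+1/3$,
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_tY_t\big)\ge s\Big)\le\frac{4\operatorname{tr}U}{\|U\|}\exp\Big(\frac{-s^2/2}{\|U\|+s/3}\Big).$$

**(F5)** [12, Theorem 1] Let $Z$ have predictable rows, and let $\eta_t$ be conditionally $\sigma$-sub-Gaussian martingale differences. For fixed $\alpha>0$, with probability at least $1-\xi$,
$$\|Z^T\eta\|^2_{(Z^TZ+\alpha I)^{-1}}\le\sigma^2\big(\log\det(I+Z^TZ/\alpha)+2\log(1/\xi)\big).$$

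The next lemma is a standard comparison from the analysis of ridge regression (see e.g. [5]).

**Lemma 6.** *Let $y(s)$ be a vector with $\|y(s)\|\le1$. With probability at least $1-\xi$,*
$$\mathbb E_\rho\,yy^T\preceq\frac2n\sum_ty(s_t)y(s_t)^T+\frac{CL}{n}I,$$
*where $L=\log(n/\xi)$ for independent states and $L=\tau\log^2(n/\xi)$ for a trajectory.*

*Proof.* Take independent states, $A=\mathbb E_\rho\,yy^T$ and $\lambda=CL/n$. We may assume $\lambda<\|A\|\le1$. Put $M=A(A+\lambda I)^{-1}$ and $\tilde y_t=(A+\lambda I)^{-1/2}y(s_t)$. Apply (F4) with $Y_t=M-\tilde y_t\tilde y_t^T$, $U=nM/\lambda$ and $s=n/2$. Since $\operatorname{tr}M\le1/\lambda$ and $1/2\le\|M\|\le1$, the failure probability is at most $(8/\lambda)e^{-n\lambda/10}\le\xi$. Otherwise $A-\frac1n\sum_t y(s_t)y(s_t)^T\preceq(A+\lambda I)/2$, as claimed.

For a trajectory let $q=\tau\lceil\log_2(2n/\xi)\rceil$. The claim is trivial if $2q>n$. Otherwise split the indices by residue modulo $q$. A class of size $n_j$ is within total variation $n_j\xi/(2n)$ of an independent sample. Apply the independent case to each class at level $\xi/(2q)$, and average with weights $n_j/n$. ∎

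**Lemma 7.** *There is a random variable $\Omega\lesssim\tau\log^3n/n$ such that, for all $\theta\in\mathbb R^d$ and $a\in\{0,1\}$,*
$$\|\Phi\theta-aw\|_\Sigma^2\le\tfrac2n\|X(\Phi\theta-aw)\|^2+\Omega\,\big(d\|\theta\|^2+a\|w\|^2\big).$$

*Proof.* Let $z=(\Phi^Tx/\sqrt d,\ w^Tx/\|w\|)$, omitting the last coordinate if $w=0$. For each state, $\|z\|^2$ is at most $1$ plus a $\chi_d^2/d$ variable. So for $b=C\log n$, the quantity $\mathbb E_\rho[\|z\|^2\mathbf 1\{\|z\|^2>b\}]$ has mean at most $1/n$ over $\Phi$. Given $\Phi$, apply Lemma 6 to $z\mathbf 1\{\|z\|^2\le b\}/\sqrt b$. Add back the truncated part, and evaluate the quadratic forms at $(\sqrt d\,\theta,-a\|w\|)$. ∎

## B Proof of Theorems 2 and 3

Write $\delta=Xw+\eta$, $Z=X\Phi$ and $H=Z^TZ$. When $r>d$, the matrix $H$ is almost surely invertible. With $\theta_w=Z^\dagger Xw$ and $\theta_\eta=Z^\dagger\eta$,
$$\mathcal E\le2\|\Phi\theta_w-w\|_\Sigma^2+2\|\Phi\theta_\eta\|_\Sigma^2 .$$
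Lemma 8 bounds the first term. Lemmas 10 and 11 bound the second, and give Theorems 2 and 3 respectively.

### B.1 Bounding the Fit to the Bellman Error

**Lemma 8.** *On $r>d$, we have $\|\theta_w\|\lesssim\|w\|$ and*
$$\|\Phi\theta_w-w\|_\Sigma^2\lesssim\|w\|^2\big(1/d+\tau d\log^3n/n\big).$$

*Proof.* For a unit vector $x$ we have $\mathbb E(x^T\Phi\Phi^Tw/d-x^Tw)^2\le2\|w\|^2/d$, as in [4]. Comparing $\theta_w$ with $\Phi^Tw/d$ gives $\frac1n\|X(\Phi\theta_w-w)\|^2\lesssim\|w\|^2/d$. By Lemma 7, it remains to prove the first claim.

Condition on $X$ and work in an eigenbasis of its row space. Then $K=X^TX=\operatorname{diag}(\kappa_1\ge\dots\ge\kappa_r)\succ0$, the matrix $\Phi$ is standard Gaussian of size $r\times d$, and $\|w\|$ has not increased. Write $\Phi=[\phi,\Phi']$. Let the columns of $N$ be an orthonormal basis of $\operatorname{range}(\Phi')^\perp$, and put
$$S=K-K\Phi'(\Phi'^TK\Phi')^{-1}\Phi'^TK=N(N^TK^{-1}N)^{-1}N^T .$$
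The first coordinate of $\theta_w$ is $\phi^TSw/\phi^TS\phi$, and the law of $\theta_w$ is rotation invariant. Cauchy–Schwarz and (F1) therefore give
$$\|\theta_w\|^2\lesssim d\,\frac{w^TSw}{\phi^TS\phi}\lesssim d\,\frac{w^TSw}{\operatorname{tr}S}.$$
We show that $w^TSw/\operatorname{tr}S\lesssim\|w\|^2/d$. This is trivial for $d<6$. Otherwise let $l=\lfloor d/2\rfloor$. By (F3) with $a=l-1$ and $b=d-l$, and the Eckart–Young bound $\operatorname{tr}S\ge\sum_{j\ge d}\kappa_j$,
$$\|S\|\lesssim\kappa_l+\frac1d\sum_{j\ge l}\kappa_j\le2\kappa_l+\frac{\operatorname{tr}S}d .$$
On the event $\kappa_l\le\operatorname{tr}S/d$ we are done. On its complement, $\|S\|\lesssim\kappa_l$.

Define $S'$ like $S$, but from $K'=\operatorname{diag}(\min(\kappa_j,\kappa_l))$. We have $K^{-1}\preceq K'^{-1}\preceq K^{-1}+I/\kappa_l$ and $N^TK^{-1}N\succeq I/\|S\|$. Hence
$$S'\preceq S\preceq(1+\|S\|/\kappa_l)\,S'.$$
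It thus suffices to show that $M=\mathbb E[S'/\operatorname{tr}S']\preceq I/l$.

Flipping signs of the rows of $\Phi'$ shows that $M$ is diagonal. Its trace is one and its first $l$ entries are equal by symmetry, so these are at most $1/l$.

For $j>l$, the ratio $S'_{jj}/\operatorname{tr}S'$ is nondecreasing in $K'_{jj}$. Indeed, lowering $K'_{jj}$ replaces $S'$ by $S'-\alpha S'e_je_j^TS'$ for some $\alpha\ge0$. This multiplies $S'_{jj}$ by $1-\alpha S'_{jj}$. It multiplies the trace by at least that factor, since $\|S'e_j\|^2\le S'_{jj}\operatorname{tr}S'$. Raising $K'_{jj}$ to $\kappa_l$ and using symmetry again gives $M_{jj}\le1/(l+1)$. ∎

### B.2 Bounding the Spectrum of a Tile Code

Part (a) below uses the integer determinant argument familiar from [13]. Part (b) uses the layer deletion idea of [14].

**Lemma 9.** *Let $B$ consist of $l$ linearly independent tile-coded rows.*

*(a) The $i$-th smallest eigenvalue of $BB^T$ is at least $e^{-1}k^{-l/i}$.*

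*(b) If $k=2$, then for each integer $q\ge1$ one can delete at most $l/q$ rows so that the remaining matrix $B'$ satisfies $\|B'^\dagger\|_F^2\le2lq$. If $k=1$, then $\|B^\dagger\|_F^2=l$.*

*Proof.* (a) The matrix $kBB^T$ is integral and positive definite, so $\det BB^T\ge k^{-l}$. The trace of $BB^T$ is $l$, so its largest $l-i$ eigenvalues have product at most $(l/(l-i))^{l-i}\le e^i$. The smallest $i$ therefore have product at least $e^{-i}k^{-l}$.

(b) For $k=1$ the rows are orthonormal. For $k=2$ they are the edges of a bipartite graph on the tiles, which is a forest by independence. Root each tree, and group the edges by the depth of their lower endpoint modulo $q$. Delete the smallest of the $q$ groups. Every vertex is now within distance $q-1$ of the top of its component.

For a remaining edge $f$, let $v_f$ be supported on the vertices below $f$ in the remaining forest, with value $\sqrt2$ on the first tiling and $-\sqrt2$ on the second. Then $B'v_f=\pm e_f$. Up to signs, these vectors form a right inverse of $B'$. Its squared Frobenius norm is twice the sum of the distances from vertices to the tops of their components, which is at most $2lq$. The pseudo-inverse has the least Frobenius norm among right inverses. ∎

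### B.3 Bounding the Fit to the Noise

**Lemma 10.** *In the setting of Theorem 2, on $r\ge d+g$,*
$$\|\Phi\theta_\eta\|_\Sigma^2\lesssim\delta_{\max}^2\,\Gamma\log(n\Gamma)\,\tau d\log^3n/n .$$

*Proof.* Apply Lemma 9(a) to $d+g$ independent rows of $X$, with $i=\lfloor g/2\rfloor+1$. It shows that $X^TX$ has $d+\lceil g/2\rceil$ eigenvalues at least $e^{-1}k^{-2-2d/g}$. By (F2), $\|H^{-1}\|\lesssim\Gamma/d$.

Given $\Phi$, the rows of $Z$ are predictable. The $\eta_t$ are martingale differences, and are conditionally $\delta_{\max}$-sub-Gaussian by Hoeffding's lemma. Apply (F5) with $\alpha=d/\Gamma$. Since $\mathbb E\operatorname{tr}H=nd$,
$$\log\det(I+H/\alpha)\le d\log\big(1+\operatorname{tr}H/(d\alpha)\big)\lesssim d\log(n\Gamma).$$
Also $H^{-1}\preceq(1+\alpha\|H^{-1}\|)(H+\alpha I)^{-1}$. Hence
$$\|Z\theta_\eta\|^2=\|Z^T\eta\|_{H^{-1}}^2\lesssim\delta_{\max}^2d\log(n\Gamma),\qquad d\|\theta_\eta\|^2\lesssim\Gamma\|Z\theta_\eta\|^2 .$$
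Lemma 7 with $a=0$ finishes the proof. ∎

**Lemma 11.** *In the setting of Theorem 3, on $r\ge d+g$,*
$$\|\Phi\theta_\eta\|_\Sigma^2\lesssim\delta_{\max}^2\,(d/h)^k\,d\log^3n/n .$$

*Proof.* Condition on the states and let $p=\min(r-d,d)$. Take $d+p$ independent rows of $X$ and apply Lemma 9(b) with $q=\lceil4d/p\rceil$. This gives a matrix $B'$ with $l'\ge d+p/2$ rows and $\|B'^\dagger\|_F^2\le20p(d/p)^k$.

Write $B'\Phi=(B'B'^T)^{1/2}G$, where $G$ is standard Gaussian. We have $H\succeq(B'\Phi)^TB'\Phi$, and $G^\dagger(B'B'^T)^{-1/2}$ is a left inverse of $B'\Phi$. Therefore
$$\operatorname{tr}H^{-1}\le\|G^\dagger(B'B'^T)^{-1/2}\|_F^2 .$$
Given $G^TG$, the right side has mean $\|G^\dagger\|_F^2\|B'^\dagger\|_F^2/l'$ by rotation invariance. So (F2) gives $\operatorname{tr}H^{-1}\lesssim(d/p)^k$.

Given the states and $\Phi$, the $\eta_t$ are independent and centered, with variance at most $\delta_{\max}^2$. Thus
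$$\|Z\theta_\eta\|^2\lesssim\delta_{\max}^2d,\qquad\|\theta_\eta\|^2\lesssim\delta_{\max}^2(d/p)^k.\tag{1}$$
On $p\ge h$, the claim follows from Lemma 7. In the remaining case $1\le p\le\sqrt d$ and $h=\lceil\sqrt d\,\rceil$, so the target is $\delta_{\max}^2d^{1+k/2}\log^3n/n$. Let $P$ project onto $\ker X$. We bound the two components of $\Phi\theta_\eta$ separately.

The first is $(I-P)\Phi\theta_\eta=X^\dagger ZZ^\dagger\eta$. Its squared norm has conditional mean at most $\delta_{\max}^2\|X^\dagger\|_F^2$. Applying Lemma 9(b) to a row basis, with $q=r+1$, gives $\|X^\dagger\|_F^2\le Cd^k$. By Lemma 6 and (1),
$$\|(I-P)\Phi\theta_\eta\|_\Sigma^2\lesssim\delta_{\max}^2d^k\log n/n .$$
This is within the target because $k\le2$.

For the second component, $P\Phi$ is independent of $(Z,\eta)$ given the states. Hence $\|P\Phi\theta_\eta\|_\Sigma^2\lesssim u\|\theta_\eta\|^2$, where $u=\operatorname{tr}(P\Sigma)$. By Lemma 4, for every $A>0$,
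$$\Pr\Big(1\le p\le\sqrt d,\ u\ge\frac{Ap^2\log^3n}n\Big)\le\sum_{1\le i\le\sqrt d}\frac{C}{\sqrt A\,i\log n}\le\frac{C}{\sqrt A}.$$
So $u\lesssim p^2\log^3n/n$ in the present case. With (1), the second component is $\lesssim\delta_{\max}^2p^{2-k}d^k\log^3n/n$. Finally, $p^{2-k}d^k\le d^{1+k/2}$. ∎

## C Proof of Lemma 4

The argument is in the spirit of Stein's exchangeable pairs. We show that a smoothed version of the probability is almost convex in the sample size and has a bounded sum, so no single value can be large.

Let $\lambda=C_0\log n/n$ for a large absolute constant $C_0$. We may assume $\lambda\le\epsilon\le1$. Put $J=\lceil\sqrt{\epsilon/\lambda}\,\rceil\le n/2$. Extend the i.i.d. sequence, write $\omega_m=(x_1,\dots,x_m)$, and consider sizes with $|m-n|\le J$.

For a tuple $\omega$, let $\omega^{-i}$ be the tuple without its $i$-th entry, and let $P_\omega$ project onto the orthogonal complement of its span. With $\Sigma=\mathbb Exx^T$, define
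$$u(\omega)=\operatorname{tr}(P_\omega\Sigma),\qquad b_i(\omega)=\|P_{\omega^{-i}}x_i\|^2,\qquad W(\omega)=\sum_ib_i(\omega).$$
Appending a vector lowers $u$ by an amount in $[0,\|P_\omega\Sigma P_\omega\|]$. It raises $W$ by at most one, since the old $b_i$ can only decrease.

Call the length of a tuple minus its rank its *nullity*, and let $\chi(\omega)$ indicate that the nullity is $n-j$. If $b_i(\omega)>0$, then $\chi(\omega^{-i})=\chi(\omega)$. Put
$$f=\min(1,u/\epsilon),\qquad p_m=\mathbb E\chi(\omega_m),\qquad a_m=\mathbb E(\chi f)(\omega_m).$$
The probability in the lemma is at most $a_n$.

**The sum is bounded.** Nullity is nondecreasing in $m$, so the sizes with $\chi(\omega_m)=1$ form an interval. Each of them other than the first has $b_m(\omega_m)>0$. When $\chi(\omega_m)=1$ the rank is $m-n+j\le m/2$, so at most half of the $b_i$ are positive. Exchangeability gives $\sum_m p_m\le1+\frac12\sum_m p_m$ over our range of sizes. Hence
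$$\sum_{|m-n|\le J}a_m\le\sum_{|m-n|\le J}p_m\le2.\tag{2}$$

**The sequence is almost convex.** Let $\mathcal G_m$ be the event that $\|P_\omega\Sigma P_\omega\|\le\lambda$ for every $\omega=\omega_m^{-i}$, and hence also for $\omega=\omega_m$. Lemma 6 at level $n^{-4}$ gives $\Pr(\mathcal G_m^c)\le2n^{-3}$. Let $f^-=\max(f-\lambda/\epsilon,0)$. By exchangeability, with the convention $0/0=0$,
$$a_{m+1}\ge(m+1)\,\mathbb E\Big[\frac{b_{m+1}\chi f}{W}(\omega_{m+1})\Big]\ge\mathbb E\Big[\mathbf 1_{\mathcal G_m}\Big(\chi f^-\frac{mu}{W+1}\Big)(\omega_m)\Big].$$
The second step uses $\mathbb E[b_{m+1}(\omega_{m+1})\mid\omega_m]=u(\omega_m)$. Similarly, reading $f/u$ as $\min(1/u,1/\epsilon)$,
$$a_{m-1}=\frac1m\mathbb E\sum_{i\le m}b_i(\omega_m)\,\frac{\chi f}{u}(\omega_m^{-i})\ge\mathbb E\Big[\mathbf 1_{\mathcal G_m}\Big(\chi f^-\frac{W}{m(u+\lambda)}\Big)(\omega_m)\Big].$$
The arithmetic–geometric mean inequality and $m\lambda\ge1$ give
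$$\frac{mu}{W+1}+\frac{W}{m(u+\lambda)}\ge2\sqrt{\frac u{u+\lambda}}-\frac1{m(u+\lambda)}\ge2-\frac{3\lambda}{u+\lambda}.$$
Since $f-\lambda/\epsilon\le f^-\le u/\epsilon$, we obtain
$$a_{m+1}+a_{m-1}-2a_m\ge-5(\lambda/\epsilon)p_m-4n^{-3}.$$

**Conclusion.** By (2), these error terms total at most $11\lambda/\epsilon$ over our range. Summing second differences gives $a_{n+i}+a_{n-i}\ge2a_n-11i\lambda/\epsilon$ for $1\le i\le J$. Summing over $i$ and using (2) again gives $2\ge2Ja_n-11J^2\lambda/\epsilon$. Therefore $a_n\le12\sqrt{\lambda/\epsilon}$. ∎

## D Proof of the Lower Bounds

### D.1 Proof of Lemma 5

Suppose the predictions of $v$ vanish at points 1 to 6 for $0\le i\le\ell$. Points 1 and 2 force $\alpha_i=\alpha_0$, and points 5 and 6 force $\beta'_i=\beta'_0$. Points 1 and 4 then give $Q_i=-\alpha_0-\beta'_0-\zeta_i$. For $i<\ell$, point 3 gives
$$0=Q_{i+1}-\zeta_{i+1}+\zeta_i=2Q_{i+1}-Q_i .$$
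Hence $Q_0=2^\ell Q_\ell$. One such vector, with $Q_\ell=2^{-\ell}$, is given by
$$\alpha_i=\beta'_i=0,\qquad\beta_i=\alpha'_i=2^{-i},\qquad\zeta_i=-2^{-i},\qquad\zeta'_i=-2^{-i-1}.$$

Let $B$ be the feature matrix of the strip, and let $\bar v$ be the projection of this vector onto the row space of $B$. The predictions on the strip are unchanged, so $\|B\bar v\|=2^{-\ell}/\sqrt k$ and $\bar v$ also has $Q_0=1$. As feature vectors have unit norm, $\|\bar v\|\ge1/\sqrt k$. Thus $\|B\bar v\|\le2^{-\ell}\|\bar v\|$ for a nonzero vector in the row space. ∎

### D.2 Proof of Theorem 1

**The process.** States are i.i.d., and rewards are uniform signs independent of everything else. Call a state *isolated* if it shares no tile with another state of the process. There are three kinds of states.

- A *core* of at most $2d$ states, specified below. Each has probability $\mu/n$, where $\mu=C\log d$.
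- A set of $100\nu^2$ isolated, equally likely *rare* states of total probability $\nu/n$.
- One isolated *bulk* state with the remaining probability.

Here $\nu=d+g-r_0$, where $r_0\le d$ is the rank of the core and bulk features together. The assumption on $n$ ensures that the bulk state has probability at least $1/2$.

Let $\mathcal A$ be the event that, among $s_1,\dots,s_n$, the bulk state appears, each core state appears between $1$ and $2\mu$ times, no rare state repeats, and the number of rare visits lies in $[\nu,\nu+3\sqrt\nu]$. An integer mean of a binomial distribution is a median, so Chebyshev's inequality gives the last condition probability at least $1/2-1/9$. A rare state repeats with probability at most $1/200$. Chernoff bounds handle the other conditions, and $\Pr(\mathcal A)\ge1/3$. On $\mathcal A$,
$$g\le p:=r-d\le g+3\sqrt\nu\le6h .$$

**Reduction to a trace.** Let $H=(X\Phi_1)^TX\Phi_1$, and condition on $\Phi_1$ at the visited tiles and on states satisfying $\mathcal A$. Then $\|\theta_1\|^2$ is a positive semidefinite quadratic form in the reward signs. Its mean is $\operatorname{tr}H^{-1}$ and its second moment is at most $3(\operatorname{tr}H^{-1})^2$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/12$.

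Now condition on all the data and on the rows of every $\Phi_i$ at visited tiles. This determines every $\theta_i$. At least half of the rare states are unvisited. For a trajectory this follows from $\mathcal A$. For independent transitions we also require at most $40\nu$ rare next states, which has probability at least $39/40$ independently of the events above.

The values of $V_m$ at the unvisited rare states are independent centered Gaussians of variance $\sum_i\|\theta_i\|^2\ge\|\theta_1\|^2$. With probability at least $1/2$, their mean square is at least half this variance. So, given $\mathcal A$ and $H$, with probability at least $c$,
$$\|V_m-V^\pi\|^2_{L^2(\rho)}\ge\frac{\nu}{8n}\operatorname{tr}H^{-1}.\tag{3}$$

We bound the trace using $\operatorname{tr}H^{-1}\ge\operatorname{tr}(N^THN)^{-1}$, valid for any $N$ with orthonormal columns.

**One tiling.** Take an empty core, so that $\nu=d+g-1$. Let $N$ span the orthogonal complement of the projected bulk feature. Then $N^THN=G^TG$ for a standard Gaussian matrix $G$ of size $(d+p-1)\times(d-1)$. The reciprocal of each diagonal entry of $(G^TG)^{-1}$ is $\chi^2_{p+1}$, with mean at most $7h$. Markov's inequality and Cauchy–Schwarz give $\operatorname{tr}H^{-1}\ge(d-1)/(14h)$ with probability at least $1/2$. Then (3) is at least $cd^2/(hn)$.

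This construction works for every $k$. It therefore also settles $k=2$ with $h\ge d/50$, and $k\ge3$ with $g\ge d/200$, since $\Lambda\le Cd$ in those cases.

**Small eigenvalues survive projection.** In the remaining cases $p\le d$. Let $\kappa$ be the $2p$-th smallest nonzero eigenvalue of $X^TX$. Work in an eigenbasis of the row space, and let $N\in\mathbb R^{d\times p}$ span the kernel of the $d-p$ rows of $\Phi_1$ that correspond to the largest eigenvalues. This $N$ is independent of the other $2p$ rows, so $\mathbb E\operatorname{tr}(N^THN)\le2p^2\kappa$. With probability at least $1/2$,
$$\operatorname{tr}H^{-1}\ge\frac{p^2}{\operatorname{tr}(N^THN)}\ge\frac1{4\kappa}.\tag{4}$$
On $\mathcal A$, the value $\kappa$ is at most $2\mu$ times the $2p$-th smallest nonzero eigenvalue of the Gram matrix of the core.

**Two tilings, $h<d/50$.** Let the core be $(1,0),\dots,(\ell,0)$ with $\ell=\lfloor d/2\rfloor$. Its Gram matrix is tridiagonal with entries $1$ and $1/2$, and has eigenvalues $1-\cos(\pi i/(\ell+1))$ for $1\le i\le\ell$. We have $\nu\ge d/2$ and $2p\le12h\le\ell$, so $\kappa\le C\mu(h/d)^2$. By (3) and (4), the error is at least $cd^3/(h^2n\log d)$.

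**Three or more tilings, $g<d/200$.** Let $\ell=\lfloor d/(100g)\rfloor$. Take $8g$ copies of the doubling strip, translated by multiples of $k$ so that they share no tiles. They contain $8g(6\ell+7)\le d-1$ states. Add isolated core states until $r_0=d$. Then $\nu=g$ and $p\le4g$. Lemma 5 supplies $8g\ge2p$ nonzero eigenvalues at most $4^{-\ell}$, so $\kappa\le2\mu4^{-\ell}$. By (3) and (4), the error is at least
$$\frac{c\,g\,4^{\ell}}{n\log d}\ge\frac{c'\,d\,2^{d/(100g)}}{n\log d}$$
for an absolute constant $c'>0$. In every case the successive conditional probabilities are bounded below by absolute constants, which completes the proof. ∎

## References

[1] R. Parr, C. Painter-Wakefield, L. Li and M. Littman. Analyzing feature generation for value-function approximation. *ICML*, 2007.

[2] M. Milani Fard, Y. Grinberg, A.-m. Farahmand, J. Pineau and D. Precup. Bellman error based feature generation using random projections on sparse spaces. arXiv:1207.5554, 2012. A revised version appeared in *NIPS*, 2013. Our numbering follows the arXiv version.

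[3] O.-A. Maillard and R. Munos. Compressed least-squares regression. *NIPS*, 2009.

[4] A. Kabán. New bounds on compressive linear least squares regression. *AISTATS*, 2014.

[5] D. Hsu, S. Kakade and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 2014.

[6] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.

[7] F. Bach. High-dimensional analysis of double descent for linear regression with random projections. arXiv:2303.01372, 2023.

[8] T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020.

[9] R. Graham and N. Sloane. Anti-Hadamard matrices. *Linear Algebra and its Applications*, 1984.

[10] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

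[11] J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[12] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[13] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis*, 1994.

[14] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 1994.
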